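\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{setup}{Setup}[section]
\numberwithin{equation}{section}

\def\B{{\mathbb B}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}

\title{A Short Proof of the Least Squares Error Bound for\\ Quadratic Measurements Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-12mm}

\begin{abstract}
\noindent Fan, Sun, Yan and Zhou proved that, under an isometry-type assumption, least squares recovers a signal in $\R^p$ from $n$ quadratic measurements up to sign, exactly without noise and with error $O(\sqrt{p\log(1+2n)/n})$ under sub-Gaussian noise. We give a self-contained proof of about one page. It tests the noise matrix against a single random vector and conditions in two ways. No net, union bound, entropy inequality or moment computation is needed. The original bound follows with the same constant and a smaller failure probability, as a special case of a bound of order $\sqrt{p/n}$. The same device verifies the isometry assumption for sub-Gaussian measurement matrices.

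\vspace{0.3cm}
\noindent{\bf Mathematics Subject Classification}~ 62J02, 60B20, 94A12
\end{abstract}

\section{Introduction}
In phase retrieval and its generalizations \cite{WX}, a signal is seen only through the values of several quadratic forms. Allowing for noise leads to quadratic measurements regression \cite{FKWX},
\begin{equation}\label{QMR}
b_i=\langle x^*,A_ix^*\rangle+\varepsilon_i,\qquad i\in[n]:=\{1,\ldots,n\}.\tag{QMR}
\end{equation}
Here $A_1,\ldots,A_n$ are known real symmetric $p\times p$ matrices and $x^*\in\R^p$ is unknown. The model is called noiseless if every $\varepsilon_i$ is zero. A least squares estimator $\hat x$ is a global minimizer of
\begin{equation}\label{LS}
f(x):=\frac1{4n}\sum_{i=1}^n\big(\langle x,A_ix\rangle-b_i\big)^2 .
\end{equation}
The main result of Fan, Sun, Yan and Zhou \cite[Theorem 3.1]{FSYZ} describes its accuracy. Suppose the matrices satisfy Assumption \ref{ass-A} below with constants $\lambda$ and $\eta$. Then $\hat x=\pm x^*$ in the noiseless case. If the noise is i.i.d.\ sub-Gaussian with variance proxy $\varsigma^2$, then
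\begin{equation}\label{target}
\min\{\|\hat x-x^*\|,\|\hat x+x^*\|\}\le\frac4{\lambda\|x^*\|}\sqrt{\frac{6\varsigma^2\eta\,p\log(1+2n)}{n}}
\end{equation}
with probability at least $1-p_1-p_2$, where
\[
p_1:=2(1+2n)^{-p},\qquad p_2:=2\exp\{-n\E\varepsilon_1^2/(512\varsigma^2)\}.
\]
This paper gives a simpler proof of that theorem. The Newton-type algorithm that \cite{FSYZ} goes on to develop for \eqref{LS} is not studied here.

\subsection{Related work}
{\bf (a) Error bounds for least squares.} Empirical risk minimization for noisy phase retrieval was analyzed in \cite{EM,LM}, and the generalized problem in \cite{CN}. The product $\|\hat x-x^*\|\|\hat x+x^*\|$ already serves as the measure of error in \cite{EM}. In \cite{FSYZ}, the usual comparison $f(\hat x)\le f(x^*)$ bounds this product by a multiple of the spectral norm of $M=\frac1n\sum_i\varepsilon_iA_i$. We keep that short step. Most of the work in \cite{FSYZ} goes into estimating $\|M\|$. It takes two coverings of the unit ball at scale $1/n$, estimates of both discretization errors, a union bound over pairs of centers, and Bernstein's inequality for $\sum_i\varepsilon_i^2$. The fine coverings cause the logarithm in \eqref{target}, and the last ingredient causes $p_2$.

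{\bf (b) Norms of random matrices.} There are several shorter known ways to estimate $\|M\|$, and they also avoid the logarithm. The textbook one uses a net of constant radius, see \cite[Lemmas 5.2 and 5.4]{V} and, for this very matrix with Gaussian noise, \cite[Lemma 1.1]{CP}. One selects a maximal separated subset of the sphere, shows that it is a net, counts its points by packing disjoint balls, compares the norm with a maximum over the net, and takes a union bound.

Other proofs average over test vectors. The variational method \cite{CG,Z} uses the duality between entropy and exponential moments, together with a prior and a family of posteriors. The proof in \cite{LPC} averages the moment generating function over spheres and relies on an inequality for ratios of Bessel functions. The proof in \cite{DM} compares the norm with high moments of random projections. Closest to our argument is that of Bahmani \cite[Lemma 1 and Section 4.1]{Ba}, who bounds the moments of a norm through the probability that a random functional detects it. For the spectral norm, he combines an anti-concentration estimate for Gaussian quadratic forms with moment estimates, and then tunes the scale and the order of the moment. These methods aim at sharp constants or dimension-free bounds, and \eqref{target} needs neither.

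The ingredients of our argument have antecedents as well. Estimating an extreme eigenvalue with a random vector is an old idea in numerical analysis \cite{D}. The identity in \eqref{rayleigh} expresses the classical second-order accuracy of the Rayleigh quotient \cite{P}. The volume ratio of two nested balls is also the source of the dimension factor in \cite[Lemma 5.2]{V} and \cite[Proposition 2]{Z}.

\subsection{Contributions}
What we offer is the proof rather than the rate, which the methods above can also reach.
\begin{itemize}
\item[I.] We pass directly from the tail of one quadratic form to the tail of the spectral norm (Lemma \ref{key}). The proof consists of one algebraic identity, the inclusion of one ball in another, and Fubini's theorem. It assumes nothing about the distribution and has no parameter to tune.
\item[II.] We deduce \cite[Theorem 3.1]{FSYZ} in full (Theorem \ref{main}), using no concentration result other than the scalar sub-Gaussian tail bound. The term $p_2$ disappears, and the noise need not be identically distributed.
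\item[III.] The same lemma replaces the other covering argument in \cite{FSYZ}, which verifies Assumption \ref{ass-A} for sub-Gaussian matrices (Proposition \ref{design}).
\end{itemize}

\subsection{Paper outline}
Section \ref{sec:pre} states the assumption on the measurements and proves the key lemma. Section \ref{sec:main} proves the main theorem. Section \ref{sec:design}, on which the theorem does not depend, treats random measurements. A brief conclusion follows.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\B(u,r)$ for the closed ball in $\R^p$ with center $u$ and radius $r$.

A centered random variable $X$ is sub-Gaussian with proxy $\varsigma^2>0$ if $\E e^{sX}\le e^{\varsigma^2s^2/2}$ for all $s\in\R$. If $X_1,\ldots,X_n$ are independent variables of this kind, $V>0$ and $\sum_ia_i^2\le V$, then
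\begin{equation}\label{scalar}
\PP\Big(\Big|\sum_{i=1}^na_iX_i\Big|>t\Big)\le2\exp\Big\{-\frac{t^2}{2\varsigma^2V}\Big\},\qquad t>0.
\end{equation}
Indeed, independence and Markov's inequality bound each of the two tails by $e^{\varsigma^2Vs^2/2-st}$ for $s>0$, and one takes $s=t/(\varsigma^2V)$.

\subsection{The assumption on the measurements}
Until Section \ref{sec:design} the matrices $A_i$ are fixed. The following condition is \cite[Assumption 2.1]{FSYZ}.
\begin{assumption}\label{ass-A}
For some $\lambda,\eta>0$ and all $u,v\in\R^p$,
\[
\lambda\|u\|^2\|v\|^2\le\frac1n\sum_{i=1}^n\langle u,A_iv\rangle^2\le\eta\|u\|^2\|v\|^2 .
\]
\end{assumption}

\subsection{Properties of a random test vector}
With probability at least $4^{-p}$, a random direction detects half the norm of a symmetric matrix. So the norm cannot often be large unless the quadratic form in some fixed direction is often large too. The next lemma makes this precise.

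\begin{lemma}\label{key}
Let $w$ be uniformly distributed on $\B(0,4)$.
\begin{itemize}
\item[i)] For every fixed symmetric $p\times p$ matrix $M$,
\[
\PP\big(|\langle w,Mw\rangle|\ge\tfrac12\|M\|\|w\|^2\big)\ge4^{-p}.
\]
\item[ii)] For every random symmetric $p\times p$ matrix $M$ and every $t>0$,
\[
\PP(\|M\|>2t)\le4^p\sup_{\|v\|=1}\PP\big(|\langle v,Mv\rangle|>t\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
i) Choose $u$ and $\mu$ with $Mu=\mu u$, $|\mu|=\|M\|$ and $\|u\|=3$. The ball $\B(u,1)$ lies inside $\B(0,4)$, so it contains $w$ with probability $4^{-p}$. In that event $\|w\|\ge2$ and, since the symmetric matrix $M-\mu I$ annihilates $u$,
\begin{equation}\label{rayleigh}
\big|\langle w,Mw\rangle-\mu\|w\|^2\big|=\big|\langle w-u,(M-\mu I)(w-u)\rangle\big|\le2\|M\|\le\tfrac12\|M\|\|w\|^2 .
\end{equation}
As $|\mu|=\|M\|$, the claim follows from the triangle inequality.

ii) Take $w$ independent of $M$. Then
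\begin{equation}\label{twoways}
4^{-p}\,\PP(\|M\|>2t)\le\PP\big(|\langle w,Mw\rangle|>t\|w\|^2\big)\le\sup_{\|v\|=1}\PP\big(|\langle v,Mv\rangle|>t\big).
\end{equation}
For the first inequality, condition on $M$ and use i). For the second, condition on $w$.
\end{proof}

\section{Non-asymptotic Statistical Analysis}\label{sec:main}
Our condition on the noise is slightly weaker than \cite[Assumption 3.1]{FSYZ}, which also asks for a common distribution with positive variance.

\begin{assumption}\label{ass-e}
The errors $\varepsilon_1,\ldots,\varepsilon_n$ are independent and sub-Gaussian with proxy $\varsigma^2$.
\end{assumption}

\begin{theorem}\label{main}
Let Assumption \ref{ass-A} hold, and let $\hat x$ be any point with $f(\hat x)\le f(x^*)$, for example a global minimizer of \eqref{LS}.
\begin{itemize}
\item[i)] In the noiseless case, $\hat x=x^*$ or $\hat x=-x^*$.
\item[ii)] Let Assumption \ref{ass-e} hold, $x^*\ne0$ and $\tau>0$. With probability at least $1-2e^{-\tau}$, all such points $\hat x$ satisfy
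\begin{equation}\label{bound}
\min\{\|\hat x-x^*\|,\|\hat x+x^*\|\}\le\frac4{\lambda\|x^*\|}\sqrt{\frac{2\varsigma^2\eta\,(p\log4+\tau)}{n}} .
\end{equation}
In particular, \eqref{target} holds with probability at least $1-p_1$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $M:=\frac1n\sum_{i=1}^n\varepsilon_iA_i$, $x^\pm:=\hat x\pm x^*$ and $D:=\|x^-\|\|x^+\|$. By the symmetry of $A_i$, we have $\langle\hat x,A_i\hat x\rangle-b_i=\langle x^-,A_ix^+\rangle-\varepsilon_i$. The lower bound in Assumption \ref{ass-A} then gives
\[
0\ge4f(\hat x)-4f(x^*)=\frac1n\sum_{i=1}^n\langle x^-,A_ix^+\rangle^2-2\langle x^-,Mx^+\rangle\ge\lambda D^2-2\|M\|D .
\]
Since $x^+-x^-=2x^*$, the longer of $x^+$ and $x^-$ has norm at least $\|x^*\|$. Therefore
\begin{equation}\label{det}
\|x^*\|\min\{\|x^-\|,\|x^+\|\}\le D\le2\|M\|/\lambda .
\end{equation}

i) Without noise $M=0$, so $D=0$.

ii) For a fixed unit vector $v$, we have $\langle v,Mv\rangle=\sum_ia_i\varepsilon_i$ with $a_i=\langle v,A_iv\rangle/n$, and $\sum_ia_i^2\le\eta/n$ by Assumption \ref{ass-A}. Let $t$ be the square root appearing in \eqref{bound}. Lemma \ref{key} ii) and \eqref{scalar} yield
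\[
\PP(\|M\|>2t)\le4^p\cdot2\exp\Big\{-\frac{nt^2}{2\varsigma^2\eta}\Big\}=2e^{-\tau}.
\]
When $\|M\|\le2t$, inequality \eqref{det} gives \eqref{bound}. Finally, for $\tau=p\log(1+2n)$ we have $2e^{-\tau}=p_1$ and $p\log4\le2\tau$, so \eqref{bound} implies \eqref{target}.
\end{proof}

\begin{remark}
The condition $x^*\neq0$ is implicit in \eqref{target}, whose right-hand side is otherwise infinite. Also, \eqref{det} shows that the nonempty closed set $\{x:f(x)\le f(x^*)\}$ is bounded, so a global minimizer of \eqref{LS} always exists.
\end{remark}

Taking $\tau=\sqrt n$ gives consistency without the logarithm required in \cite[Corollary 3.1]{FSYZ}.

\begin{corollary}
Let Assumptions \ref{ass-A} and \ref{ass-e} hold with $\lambda$, $\eta$, $\varsigma$ and $\|x^*\|>0$ independent of $n$. If $p/n\to0$, then $\min\{\|\hat x-x^*\|,\|\hat x+x^*\|\}\to0$ in probability.
\end{corollary}

\section{Analysis for Sub-Gaussian Measurements}\label{sec:design}
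In \cite[Lemma 2.2]{FSYZ}, Assumption \ref{ass-A} is verified for the following model by covering the set of rank-one matrices. Two random test vectors can do the same job.

\begin{setup}\label{setup}
For $i\in[n]$, set $A_i=(B_i+B_i^T)/2$, where $B_1,\ldots,B_n$ are independent random $p\times p$ matrices. Each $B_i$ has i.i.d.\ centered entries of variance $\sigma^2>0$, and $\langle u,B_iv\rangle$ is sub-Gaussian with proxy $\varrho^2$ for all unit vectors $u,v$.
\end{setup}

We use Bernstein's inequality in the following form \cite[Theorem 2.10 and Corollary 2.11]{BLM}. If $Y_1,\ldots,Y_n$ are independent, $V,c>0$, and $\E|Y_i|^k\le\frac{k!}2Vc^{k-2}$ for all $i$ and all integers $k\ge2$, then
\begin{equation}\label{bernstein}
\PP\Big(\Big|\frac1n\sum_{i=1}^n(Y_i-\E Y_i)\Big|>t\Big)\le2\exp\Big\{-\frac{nt^2}{2(V+ct)}\Big\},\qquad t>0.
\end{equation}

\begin{prop}\label{design}
Under Setup \ref{setup}, let $\gamma\in(0,1/2)$ and $N:=n\gamma^2\sigma^4/\varrho^4$. With probability at least $1-2\cdot16^pe^{-N/576}$, Assumption \ref{ass-A} holds with $\lambda=(\frac12-\gamma)\sigma^2$ and $\eta=(1+\gamma)\sigma^2$.
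\end{prop}
\begin{proof}
Let $t:=\gamma\sigma^2/4$ and
\[
\Delta(u,v):=\frac1n\sum_{i=1}^n\big(\langle u,A_iv\rangle^2-\E\langle u,A_iv\rangle^2\big),\qquad K:=\max_{\|u\|=\|v\|=1}|\Delta(u,v)| .
\]
Fix unit vectors $u,v$ and put $X_i:=\langle u,A_iv\rangle$. Then
\[
\E X_i^2=\frac{\sigma^2}4\sum_{k,l}(u_kv_l+u_lv_k)^2=\frac{\sigma^2}2\big(1+\langle u,v\rangle^2\big)\in[\sigma^2/2,\sigma^2],
\]
so by homogeneity it suffices to bound $\PP(K>4t)$.

The variable $X_i$ is the average of $\langle u,B_iv\rangle$ and $\langle v,B_iu\rangle$. By convexity of the exponential, it is sub-Gaussian with proxy $\varrho^2$. Integrating its tail bound \eqref{scalar} gives $\E X_i^{2k}\le2\,k!\,(2\varrho^2)^k$. Thus \eqref{bernstein} applies to $Y_i=X_i^2$ with $V=16\varrho^4$ and $c=2\varrho^2$. A variance never exceeds its proxy, so $t\le\sigma^2\le\varrho^2$, and
\begin{equation}\label{pair}
\PP(|\Delta(u,v)|>t)\le2\exp\{-nt^2/(36\varrho^4)\}=2e^{-N/576}.
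\end{equation}

Now draw $w$ and $z$ uniformly from $\B(0,4)$, independently of each other and of the matrices. Condition on the matrices and let $(u_0,v_0)$ attain $K$. Since $\Delta$ is a quadratic form in each argument, Lemma \ref{key} i) applies first to $\Delta(\cdot,v_0)$ and then, given $w$, to $\Delta(w,\cdot)$. With conditional probability at least $16^{-p}$, we obtain
\[
|\Delta(w,z)|\ge\tfrac12|\Delta(w,v_0)|\,\|z\|^2\ge\tfrac14K\|w\|^2\|z\|^2 .
\]
Conditioning in two ways as in \eqref{twoways}, and using \eqref{pair}, we conclude that
\[
16^{-p}\,\PP(K>4t)\le\PP\big(|\Delta(w,z)|>t\|w\|^2\|z\|^2\big)\le2e^{-N/576}.\qedhere
\]
\end{proof}

\begin{remark}
Proposition \ref{design} contains \cite[Lemma 2.2]{FSYZ}. That lemma has the same $\lambda$ and a larger $\eta$, and it assumes $\gamma<1/3$ and $N\ge4096(2p+1)\log(36\sqrt2/\gamma)$. These conditions imply $16^p\le e^{N/4096}$, so our failure probability is below the value $2e^{-N/4096}$ given there. If the noise is independent of the matrices, Theorem \ref{main} applies conditionally on them and the two failure probabilities add.
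\end{remark}

\section{Conclusion}
The error bound for least squares in \eqref{QMR} follows from the comparison $f(\hat x)\le f(x^*)$, a scalar tail bound and one geometric fact: the Rayleigh quotient of a symmetric matrix is at least half its norm in absolute value on a fraction $4^{-p}$ of a ball. The same fact shows that sub-Gaussian matrices satisfy the isometry assumption. Neither covering argument in \cite{FSYZ} is therefore needed.

\begin{thebibliography}{99}\small
\bibitem{Ba} S. Bahmani, Variational tail bounds for norms of random vectors and matrices, arXiv:2503.17300.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{CP} E. J. Cand\`es and Y. Plan, Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements, arXiv:1001.0339.

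\bibitem{CG} O. Catoni and I. Giulini, Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression, arXiv:1712.02747.

\bibitem{CN} J. Chen and M. K. Ng, Error bound of empirical $\ell_2$ risk minimization for noisy standard and generalized phase retrieval problems, arXiv:2205.13827.

\bibitem{DM} S. Dartois and B. McKenna, A moment-based approach to the injective norm of random tensors, arXiv:2603.01342.

\bibitem{D} J. D. Dixon, Estimating extremal eigenvalues and condition numbers of matrices, \emph{SIAM J. Numer. Anal.} 20 (1983), 812--814.

\bibitem{EM} Y. C. Eldar and S. Mendelson, Phase retrieval: stability and recovery guarantees, arXiv:1211.0872.

\bibitem{FKWX} J. Fan, L. Kong, L. Wang and N. Xiu, Variable selection in sparse regression with quadratic measurements, \emph{Statist. Sinica} 28 (2018), 1157--1178.

\bibitem{FSYZ} J. Fan, J. Sun, A. Yan and S. Zhou, An oracle gradient regularized Newton method for quadratic measurements regression, arXiv:2202.09651, revised version.

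\bibitem{LM} G. Lecu\'e and S. Mendelson, Minimax rate of convergence and the performance of ERM in phase recovery, arXiv:1311.5024.

\bibitem{LPC} Z. Liu, S. Power and Y. Chen, A new proof of sub-Gaussian norm concentration inequality, arXiv:2503.14347.

\bibitem{P} B. N. Parlett, \emph{The Symmetric Eigenvalue Problem}, SIAM, 1998.

\bibitem{V} R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012, 210--268.

\bibitem{WX} Y. Wang and Z. Xu, Generalized phase retrieval: measurement number, matrix recovery and beyond, \emph{Appl. Comput. Harmon. Anal.} 47 (2019), 423--446.

\bibitem{Z} N. Zhivotovskiy, Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, \emph{Electron. J. Probab.} 29 (2024), 1--28. Numbering as in arXiv:2108.08198.
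\end{thebibliography}

\end{document}
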